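# Stability and optimal autocovariance estimation for high dimensional bandable autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study causal vector autoregressions of fixed order whose $p$ coordinates are indexed by a cube in $\mathbb Z^d$. The coefficient matrices and the innovation covariance have bounded absolute row and column sums, with off-diagonal tails of order $t^{-\alpha}$. The innovation covariance is bounded below, and the marginal variances are bounded above. No contraction, mixing or spectral gap condition is imposed. For $d=1$ and $\alpha\ge1$ we prove that the autocovariance matrices are bandable and decay geometrically in the lag, uniformly in $p$. For every other pair $(d,\alpha)$ this fails once the constants defining the class are large enough. For such constants, Gaussian innovations and a fixed lag, we find the minimax rate in operator norm from $n$ observations. It is $\min\{1,[(\min(p,n^{1/(2\alpha+1)})+\log p)/n]^{1/2}\}$ in the first case and $\min\{p,(p^3/n)^{1/2}\}$ in all the others.

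**Keywords** High dimensional data · Vector autoregression · Autocovariance matrix · Minimax rate · Phase transition

## 1 Introduction

Banding is a standard way to estimate a large covariance matrix when the variables have a natural order (Bickel and Levina 2008; Cai et al. 2010). Bhattacharjee and Bose (2014) and Furmańczyk (2020) developed it for the autocovariance matrices of linear processes. They require the moving average coefficients to decay both away from the diagonal and in the lag, uniformly in the dimension. In practice, however, a model is usually specified by its autoregressive coefficients.

Consider the $p$-dimensional $AR(r)$ process

$$\mathbf X_t=\sum_{i=1}^r\mathbf A_i\mathbf X_{t-i}+\varepsilon_t,\tag{1}$$

where the $\varepsilon_t$ are i.i.d. with mean zero and covariance matrix $\Sigma$. Put $\mathbf A(z)=\mathbf I-\sum_i\mathbf A_iz^i$. If the model is causal, then $\mathbf A(z)^{-1}=\sum_{j\ge0}\Psi_jz^j$ for $|z|\le1$, and the stationary solution satisfies

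$$\mathbf X_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j},\qquad \Gamma_k=E\mathbf X_t\mathbf X_{t-k}'=\sum_{j\ge0}\Psi_{j+k}\Sigma\Psi_j'.\tag{2}$$

We index the coordinates by $\Lambda=\{1,\dots,N\}^d$ with $N\ge2$, so that $p=N^d$, and write $|x-y|$ for the supremum distance. The usual setting for banding is $d=1$. The sample autocovariance matrix and the banding operator are

$$\hat\Gamma_k=\frac1{n-k}\sum_{t=k+1}^n\mathbf X_t\mathbf X_{t-k}',\qquad \mathbf B_l(\mathbf M)=\big(\mathbf M(x,y)\mathbf 1(|x-y|\le l)\big).$$

The work of Furmańczyk (2020) leads to two questions. The first is which causal models (1) admit a banding theory. That paper verifies its conditions only when the $\mathbf A_i$ have small absolute row and column sums. The second, stated there as an open problem, is the optimal rate for dependent data.

We answer both questions for bandable autoregressions with nondegenerate innovations. Our only quantitative assumption on the solution is that its coordinates have bounded variances. On its face this assumption says little about dependence. It gives only $\|\Gamma_0\|_2=\mathcal O(p)$, and it appears to allow roots that approach the unit circle as $p$ grows.

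Our main result, Theorem 1, shows that for $d=1$ and decay exponent $\alpha\ge1$, bounded variances force a spectral gap that does not depend on $p$. The coefficients may have arbitrary signs, and they need not be symmetric or translation invariant. Theorem 2 shows that this holds for no other pair $(d,\alpha)$. Theorem 3 gives the minimax rates for Gaussian innovations and sufficiently large class constants. Consistent estimation of $\Gamma_k$ is possible exactly when

$$\log p=o(n)\quad\text{if } d=1,\ \alpha\ge1,\qquad\qquad p=o(n^{1/3})\quad\text{otherwise}.$$

Earlier results on banding for time series take uniform control of the dependence as a hypothesis. Guo et al. (2016) assume that a fixed power of the companion matrix is a strict contraction, uniformly in $p$. Huang et al. (2026) obtain the optimal rate for a bandable $\Gamma_0$ under concentration conditions, which they verify when the spectral density is uniformly bounded. The maximum of the spectral density also enters the bounds of Basu and Michailidis (2015).

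Section 2.1 states the results. Sections 2.2 and 2.3 discuss the assumptions and the constants, Section 2.4 compares the results with earlier work, and Section 2.5 concludes. The proofs are in the Appendix.

## 2 Stability and the rate of autocovariance estimation

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For a real or complex matrix $\mathbf M$ indexed by $\Lambda$, let

$$\|\mathbf M\|_{(1,1)}=\max_y\sum_x|\mathbf M(x,y)|,\qquad T(\mathbf M,t)=\max_y\sum_{x:|x-y|>t}|\mathbf M(x,y)|,$$

$$\|\mathbf M\|_{[\alpha]}=\max\Big\{\|\mathbf M\|_{(1,1)},\ \|\mathbf M'\|_{(1,1)},\ \sup_{t>0}t^\alpha T(\mathbf M,t),\ \sup_{t>0}t^\alpha T(\mathbf M',t)\Big\}.$$

Fix $\alpha>0$, $r\ge1$, $L\ge2$ and $K\ge1$. We use three conditions.

**(B1)** $\det\mathbf A(z)\ne0$ for $|z|\le1$.

**(B2)** $\|\mathbf A_i\|_{[\alpha]}\le L$ for all $i$, $\|\Sigma\|_{[\alpha]}\le L$, and $\lambda_{\min}(\Sigma)\ge1$.

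**(B3)** $\Gamma_0(x,x)\le K$ for all $x\in\Lambda$.

Condition (B1) is ordinary causality and places no bound on the distance of the roots from the unit circle. The value $1$ in (B2) only fixes the scale of the data.

### 2.1 The main results

**Theorem 1** *Let $d=1$ and $\alpha\ge1$, and suppose (B1)–(B3) hold. Then $\det\mathbf A(z)\neq0$ for $|z|\le 1+1/M$, and*

$$\|\Psi_j\|_{[\alpha]}+\|\Gamma_j\|_{[\alpha]}\le Me^{-j/M}\qquad\text{for all }j\ge0.\tag{3}$$

*Here $M=\exp(CK)$ if $\alpha>1$ and $M=\exp(\exp(CK))$ if $\alpha=1$, where $C$ depends only on $\alpha,r,L$.*

**Theorem 2** *Let $d=1$ and $\alpha<1$, or let $d\ge2$ and $\alpha>0$. There is $K_0=K_0(\alpha,d)$ with the following property. For every $N\ge2$, some $AR(1)$ model with $\Sigma=\mathbf I$ satisfies (B1)–(B3) with $K=K_0$, while $\mathbf A_1$ has nonnegative entries and all its row and column sums equal $1-1/(2p)$. Consequently,*

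$$\|\Gamma_k\|_2\ge p/2\qquad\text{for }0\le k\le p.$$

*If $d\ge2$, one can also have $\mathbf A_1(x,y)=0$ for $|x-y|>2$.*

Thus, outside the range of Theorem 1, uncorrelated shocks and local interactions can generate a persistent common factor that carries a fixed fraction of the total variance.

Let $\mathcal P$ be the class of stationary Gaussian processes (1) satisfying (B1)–(B3). Define

$$\mathcal R_k(n,p)=\inf_{\tilde\Gamma}\sup_{\mathcal P}E\|\tilde\Gamma-\Gamma_k\|_2,$$

where the infimum is over all estimators based on $\mathbf X_1,\dots,\mathbf X_n$. The constants implied by $\asymp$ depend only on $\alpha,d,r,L,K,k$.

**Theorem 3** *Fix $k\ge0$ and let $n\ge2k+2$.*

*(a) Let $d=1$, $\alpha\ge1$ and $K\ge3$, and put $l_n=\min\{p,\lceil n^{1/(2\alpha+1)}\rceil\}$. Then*

$$\mathcal R_k(n,p)\asymp\min\Big\{1,\sqrt{\frac{l_n+\log p}{n}}\Big\}.\tag{4}$$

*When $\log p\le n$, this rate is attained by $\mathbf B_{l_n}(\hat\Gamma_k)$.*

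*(b) For every other pair $(d,\alpha)$ and every $K\ge K_0(\alpha,d)$,*

$$\mathcal R_k(n,p)\asymp\min\Big\{p,\sqrt{\frac{p^3}{n}}\Big\}.\tag{5}$$

*When $p\le n$, this rate is attained by $\hat\Gamma_k$. The upper bound remains valid if (B2) is weakened to $\|\mathbf A_i\|_2\le L$ and $\lambda_{\min}(\Sigma)\ge1$.*

In case (b), therefore, the decay of the coefficients does not improve the minimax rate at all.

**Corollary 1** *Under the assumptions of Theorem 3(a), the minimax risk for the precision matrix $\Gamma_0^{-1}$ in operator norm also has order (4).*

The main step in Theorem 1 is the following lemma. By (2), (B2) and (B3), the impulse responses are square summable:

$$\max_x\sum_{j\ge0}\sum_y\Psi_j(x,y)^2\le K.\tag{6}$$

The lemma upgrades this to absolute summability.

**Lemma 1** *Under the assumptions of Theorem 1,*

$$\max_x\sum_{j\ge0}\sum_y|\Psi_j(x,y)|\le\begin{cases}\exp(CK),&\alpha>1,\\ \exp(\exp(CK)),&\alpha=1.\end{cases}$$

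The idea is that time and one spatial coordinate together form a plane. In the plane, a function can descend from one to zero with arbitrarily small gradient energy. We multiply the largest response to a bounded input by such a function. This produces the same response from an input of comparatively small $\ell^2$ norm, to which (6) applies. Cutoffs of this kind are familiar from arguments of Mermin–Wagner type (Mermin and Wagner 1966). Using them in space-time removes the need for a symmetric interaction.

### 2.2 Remarks on the conditions (B1)–(B3)

**Remark A** Put $r_j=\max(\|\Psi_j\|_{(1,1)},\|\Psi_j'\|_{(1,1)})$. Furmańczyk (2020) uses a tail condition (A1) on the $\Psi_j$, together with (A3) $\sum r_j^2<\infty$ or (A4) $\sum r_j<\infty$. Suppose $d=1$, $\alpha\ge1$ and (B1)–(B2) hold, and read all conditions uniformly in $p$. Then (B3), (A3) and (A4) are equivalent, and each implies (A1). Indeed, (3) gives (A1) and (A4), (A4) gives (A3), and $\Gamma_0(x,x)\le L\sum_{j\geq 0} r_j^2$.

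**Remark B** Causality alone is not sufficient. If $\mathbf A_1$ is twice the nilpotent shift and $\Sigma=\mathbf I$, then (B1)–(B2) hold, but the largest variance is at least $4^{p-1}$. The lower bound on $\Sigma$ is also needed, as the model $\mathbf A_1=a\mathbf I$, $\Sigma=(1-a^2)\mathbf I$ shows when $a\uparrow1$.

**Remark C** Theorem 1 involves only second moments. It therefore holds for heavy-tailed innovations with finite variance, whatever the dependence among their coordinates beyond (B2).

### 2.3 Remarks on the dependence on the variance bound

The constant $M$ in Theorem 1 grows quickly with $K$. No polynomial bound is possible, however large $\alpha$ is.

**Proposition 1** *Let $d=1$ and $\alpha\ge1$. There is $c=c(\alpha)>0$ such that, for every sufficiently large $K$, some $AR(1)$ model of a suitable dimension satisfies (B1)–(B3) and*

$$\|\Gamma_0\|_2\ge\exp\big(cK^{1/(\alpha+4)}\big).$$

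Hence for $\alpha>1$ the best constant in (3) satisfies $\log\log M\asymp\log K$ as $K\to\infty$, with implied constants independent of $K$.

### 2.4 Comparison with previous studies

For $AR(1)$ models, Furmańczyk (2020) requires at least $\max(\|\mathbf A_1\|_{(1,1)},\|\mathbf A_1'\|_{(1,1)})<1$. For $AR(r)$ models the corresponding norms must be smaller than $2^{-\alpha}/r$. The Gaussian rate obtained there and by Bhattacharjee and Bose (2014) is $(n^{-1}\log p)^{\alpha/(2\alpha+2)}$. For $\alpha\ge1$, Theorem 1 replaces these sufficient conditions by a necessary and sufficient one, and Theorem 3(a) gives the optimal rate.

Guo et al. (2016) study exactly banded coefficients. They assume both uniform stability (their Conditions 1 and 1′) and bounded marginal variances (part of their Condition 3). When (B1)–(B2) hold, Theorem 1 shows that the second assumption implies the first. This is because the blocks of the powers of the companion matrix are sums of at most $r$ products $\Psi_j\mathbf A_i$, apart from finitely many identity blocks.

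The rate (4) is that of Cai et al. (2010) for independent data, and Xiao and Bunea (2014) showed that banding attains it. Huang et al. (2026) attain it adaptively for $\Gamma_0$ under short-range dependence. Once (3) is known, our proof of Theorem 3(a) follows these established lines. What is new in that part is that short-range dependence and bandability of $\Gamma_k$ are conclusions. We know of no earlier counterpart of (5) for bandable models.

Inverses of matrices with off-diagonal decay are known to inherit that decay; see Shin and Sun (2019) and the references there. Such results start from a bound on the inverse in some operator norm. Here that bound is the unknown quantity, and Lemma 1 supplies it. Our Lemma 3 then adapts the commutator method of Sjöstrand, in the form used by Shin and Sun.

Bamieh et al. (2012) use Fourier analysis to show how the variance of spatially invariant consensus networks depends on the lattice dimension. Schennach (2018) and Chevillon et al. (2018) construct large linear systems that generate long memory. Theorem 1 rules out long memory in the limit $p\to\infty$ for all systems satisfying its assumptions, including heterogeneous ones.

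The examples in Theorem 2 for $d=1$ and $d\ge3$ rest on the classical transience of random walks. The simple random walk in the plane is recurrent, so $d=2$ needs a different construction. Ours is inspired by layered media (Matheron and de Marsily 1980) and by the rough shear flows of Wei (2021).

### 2.5 Conclusions

For causal bandable autoregressions with nondegenerate innovations, every bound on the marginal variances implies stability uniformly in $p$ exactly when $d=1$ and $\alpha\ge1$. The same boundary separates the two Gaussian minimax rates (4) and (5). We have not determined the exact growth of $M$ in $K$. In particular, we do not know whether the double exponential at $\alpha=1$ is necessary.

## Appendix

Throughout, $c$ and $C$ are positive constants that may change from line to line. Up to the end of the proof of Theorem 1 they do not depend on $K$. They never depend on $n$ or $p$. Put $\mu(R)=1$ if $\alpha>1$ and $\mu(R)=\log_2R$ if $\alpha=1$.

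**Lemma 2**

*(i) $\|\mathbf M_1\mathbf M_2\|_{[\alpha]}\le2^{\alpha+1}\|\mathbf M_1\|_{[\alpha]}\|\mathbf M_2\|_{[\alpha]}$.*

*(ii) $\|\mathbf M\|_2\le\|\mathbf M\|_{[\alpha]}$ and $\|\mathbf M-\mathbf B_l(\mathbf M)\|_2\le l^{-\alpha}\|\mathbf M\|_{[\alpha]}$.*

*(iii) If $\alpha\ge1$ and $R\ge2$, every row and column sum of the array $|\mathbf M(x,y)|\min(1,|x-y|/R)$ is at most $C\|\mathbf M\|_{[\alpha]}\mu(R)/R$.*

*Proof* Part (i) follows from the inequality of Bhattacharjee and Bose (2014)

$$T(\mathbf M_1\mathbf M_2,t)\le\|\mathbf M_1\|_{(1,1)}T(\mathbf M_2,t/2)+\|\mathbf M_2\|_{(1,1)}T(\mathbf M_1,t/2).$$

Part (ii) follows from $\|\mathbf M\|_2^2\le\|\mathbf M\|_{(1,1)}\|\mathbf M'\|_{(1,1)}$. Each sum in (iii) is at most $R^{-1}\|\mathbf M\|_{[\alpha]}\int_0^R\min(1,s^{-\alpha})\,ds$. $\square$

**Proof of Lemma 1** We work with functions of $(t,x)$, where $t\le0$ is an integer and $x\in\Lambda$. In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell^2$ in both variables.

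*Step 1: an extremal response.* Fix $J\geq 0$ and put

$$V_J=\max_x\sum_{j=0}^J\sum_y|\Psi_j(x,y)|.$$

Let $x_0$ attain the maximum. Define $f_{-j}(y)=\operatorname{sign}\Psi_j(x_0,y)$ for $0\le j\le J$, and $f_t=0$ for $t<-J$. The function $v_t=\sum_j\Psi_jf_{t-j}$ satisfies

$$v_t-\sum_i\mathbf A_iv_{t-i}=f_t,\qquad |v_t(x)|\le V_J=v_0(x_0).$$

Let $\chi$ have finite support and $\chi(0,x_0)=1$. Put $u_t(x)=\chi(t,x)v_t(x)$ and $g_t=u_t-\sum_i\mathbf A_iu_{t-i}$. Then

$$g_t(x)=\chi(t,x)f_t(x)+\sum_{i,y}\mathbf A_i(x,y)\{\chi(t,x)-\chi(t-i,y)\}v_{t-i}(y).$$

Hence $|g|\le|\chi|+V_J\,D\chi$, where

$$D\chi(t,x)=\sum_{i,y}|\mathbf A_i(x,y)|\,|\chi(t,x)-\chi(t-i,y)|.$$

Since $u$ has finite support, $u_0=\sum_j\Psi_jg_{-j}$. The Cauchy–Schwarz inequality and (6) give

$$V_J=u_0(x_0)\le\sqrt K\,\big(\|\chi\|+V_J\|D\chi\|\big).\tag{7}$$

*Step 2: cutoffs at one scale.* For $m\ge1$ let $\mu_m=\mu(2^m)$, $\tau_m=2^m/\mu_m$ and

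$$\chi_m(t,x)=(1-|t|/\tau_m)_+\,(1-2^{-m}|x-x_0|)_+ .$$

If $|t|\ge\tau_m$, then $D\chi_m(t,x)=0$. In all cases

$$|\chi_m(t,x)-\chi_m(t-i,y)|\le r/\tau_m+\min(1,2^{-m}|x-y|),$$

so Lemma 2(iii) gives $D\chi_m\le C\mu_m2^{-m}$. If $|x-x_0|>2^{m+1}$, only sites $y$ with $|x-y|>|x-x_0|/2$ contribute. As $\alpha\ge1$, we then have $D\chi_m(t,x)\le C/|x-x_0|$. Together these bounds give

$$D\chi_m(t,x)\le\frac{C\mu_m\mathbf 1(|t|<\tau_m)}{2^m+|x-x_0|}.$$

Since $\sum_x(2^m+|x-x_0|)^{-2}\le3\cdot2^{-m}$, it follows that for $l\le m$,

$$\langle D\chi_l,D\chi_m\rangle\le C\mu_l\mu_m\tau_l2^{-(l+m)/2}=C\mu_m2^{-(m-l)/2}.\tag{8}$$

*Step 3: averaging over scales.* Put $\sigma_q=\sum_{m=1}^q\mu_m^{-1}$ and $\chi=\sigma_q^{-1}\sum_{m=1}^q\mu_m^{-1}\chi_m$. Then $\chi(0,x_0)=1$ and $\|\chi\|\le2^{q+1}$. The map $D$ is sublinear, so (8) yields

$$\|D\chi\|^2\le\frac C{\sigma_q^2}\sum_{l\le m\le q}\frac{2^{-(m-l)/2}}{\mu_l}\le\frac{C_0}{\sigma_q}.$$

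Take the least $q$ with $\sigma_q\ge4C_0K$. Then $q\le CK$ if $\alpha>1$, and $q\le e^{CK}$ if $\alpha=1$. By (7), $V_J\le2^{q+2}\sqrt K$. Now let $J\to\infty$. $\square$

**Lemma 3** *Let $d=1$ and $\alpha\ge1$. Suppose a complex matrix $\mathbf M$ is invertible, $\|\mathbf M\|_{[\alpha]}\le L_1$ and $\|\mathbf M^{-1}\|_{(1,1)}\le V$, where $V\ge2$. Then $\|\mathbf M^{-1}\|_{[\alpha]}\le V^C$ with $C=C(\alpha,L_1)$.*

*Proof* Put $\mathbf G=\mathbf M^{-1}$. For any function $\chi$ on $\Lambda$ and any vector $w$, the inequality $\|\chi w\|_1\le V\|\mathbf M(\chi w)\|_1$ gives

$$\|\chi w\|_1\le V\|\chi\,\mathbf Mw\|_1+V\sum_{x,y}|\mathbf M(x,y)|\,|\chi(x)-\chi(y)|\,|w(y)|.\tag{9}$$

We first bound the row sums of $\mathbf G$. For $R\ge2$ and $b\in\Lambda$ let $\chi_b(x)=(1-|x-b|/R)_+$. Put $W=\max_b\|\chi_bw\|_1$, so that $W\ge\|w\|_\infty$. Apply (9) with $\chi=\chi_b$.

The sites with $|y-b|\le2R^{3/2}$ carry $\ell^1$ mass at most $CR^{1/2}W$. By Lemma 2(iii) they contribute at most $CWR^{-1/2}\log R$ to the double sum. For the remaining $y$, a nonzero term has $|x-b|<R$ and $|x-y|>R^{3/2}$. These terms contribute at most $CR\cdot R^{-3/2}W$. Thus

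$$W\le CVR\|\mathbf Mw\|_\infty+CVR^{-1/2}(\log R)\,W.$$

Taking $R$ to be a large constant times $V^3$ gives $\|w\|_\infty\le CV^4\|\mathbf Mw\|_\infty$. So both $\|\mathbf G\|_{(1,1)}$ and $\|\mathbf G'\|_{(1,1)}$ are at most $V_1=CV^4$.

Next we bound the tails. Let $w$ be column $b$ of $\mathbf G$, let $t\ge2$, and take $\chi(x)=\min\{1,(|x-b|/t-2)_+\}$. Then $\chi\,\mathbf Mw=0$. If $|y-b|\le t$, a nonzero term in (9) has $|x-y|>t$. For the other $y$ we use Lemma 2(iii). Maximizing over $b$ gives

$$T(\mathbf G,3t)\le L_1V_1^2t^{-\alpha}+CV_1t^{-1/2}\,T(\mathbf G,t).$$

For $t\ge t_0=C'V_1^2$, with $C'$ large, the coefficient of $T(\mathbf G,t)$ is at most $3^{-\alpha}/2$. The quantity $Q=\sup_tt^\alpha T(\mathbf G,t)$ is finite because $\Lambda$ is finite, and

$$Q\le\max\{(3t_0)^\alpha V_1,\ 3^\alpha L_1V_1^2+Q/2\}.$$

Hence $Q\le V^C$. The same argument applies to $\mathbf M'$, with $V_1$ in place of $V$ in (9). $\square$

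**Proof of Theorem 1** Let $V\ge2$ be the bound in Lemma 1. Then $\|(\mathbf A(z)')^{-1}\|_{(1,1)}\le V$ for $|z|\le1$. If $1\le|z|\le1+c/V$ with $c$ small, then

$$\|\mathbf A(z)'-\mathbf A(z/|z|)'\|_{(1,1)}\le1/(2V).$$

By the Neumann series, $\mathbf A(z)$ is invertible and $\|(\mathbf A(z)')^{-1}\|_{(1,1)}\le2V$ on the whole disc $|z|\le1+c/V$. Lemma 3 gives $\|\mathbf A(z)^{-1}\|_{[\alpha]}\le V^C$ on this disc. Cauchy's formula then gives

$$\|\Psi_j\|_{[\alpha]}\le V^C(1+c/V)^{-j}.$$

By (2) and Lemma 2(i), the same bound holds for $\Gamma_j$ with a larger $C$. $\square$

The next lemma is a discrete-time form of the resolvent estimate of Wei (2021).

**Lemma 4** *Suppose $\|\mathbf Q\|_2\le1$, $0<\psi\le1$, and $\|(z\mathbf I-\mathbf Q)f\|\ge\psi\|f\|$ for all vectors $f$ and all $|z|=1$. Then $\|\mathbf Q^t\|_2\le2^{1-t\psi/16}$ for all integers $t\ge0$.*

*Proof* The spectral radius of $\mathbf Q$ is less than one. Put $\mathbf R(z)=(\mathbf I-z\mathbf Q)^{-1}$ and $s=1-\psi$. For $|z|=1$, the identity $\mathbf R(z)-\mathbf R(sz)=\psi z\mathbf R(z)\mathbf Q\mathbf R(sz)$ gives $\|\mathbf R(z)f\|\le2\|\mathbf R(sz)f\|$. By Parseval's identity,

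$$\sum_{t\geq 0}\|\mathbf Q^tf\|^2\le4\sum_{t\geq 0}s^{2t}\|\mathbf Q^tf\|^2\le4\|f\|^2/\psi.$$

The terms on the left are nonincreasing, so $\|\mathbf Q^{t}\|_2\le1/2$ for $t=\lfloor16/\psi\rfloor$. Iterating proves the claim. $\square$

The planar example and Proposition 1 share one construction. Let $\mathbf S$ be the cyclic shift on $\mathbb Z_N$. Let $\mathbf H$ and $\mathbf U$ be real symmetric matrices of the same size, with $0\preceq\mathbf H\preceq4\mathbf I$ and $\|\mathbf U\|_2\le1$. For $0<h\le1/18$ put

$$\mathbf P=\mathbf I-h\Big\{\mathbf I\otimes\mathbf H+(2\mathbf I-\mathbf S-\mathbf S')\otimes\mathbf I+\tfrac12(\mathbf S-\mathbf S')\otimes\mathbf U\Big\}.\tag{10}$$

The Fourier transform in the first coordinate splits $\mathbf P$ into the blocks

$$\mathbf P_\theta=\mathbf I-h(\mathbf H+w\mathbf I+i\kappa\mathbf U),\qquad w=2-2\cos\theta,\quad\kappa=\sin\theta,$$

where $\theta\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$. Writing $e_x$ for coordinate vectors, we have

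$$\|e_{(x,y)}'\mathbf P^t\|^2=N^{-1}\sum_\theta\|e_y'\mathbf P_\theta^t\|^2.\tag{11}$$

**Lemma 5** *We have $\|\mathbf P_\theta\|_2\le1$. Suppose $\|f\|=1$, $|z|=1$ and $\|(z\mathbf I-\mathbf P_\theta)f\|=h\eta$. Then for some real $\omega$,*

$$\langle\mathbf Hf,f\rangle+w\le2\eta,\qquad|\omega|\le|\kappa|\,\|\mathbf U\|_2+\eta,\qquad\|\mathbf Hf+i(\kappa\mathbf U-\omega\mathbf I)f\|\le4\eta.\tag{12}$$

*Proof* Put $\mathbf H_\theta=\mathbf H+w\mathbf I$. Since $\mathbf H_\theta\preceq8\mathbf I$ and $\kappa^2\le w$, we have $\|(\mathbf H_\theta+i\kappa\mathbf U)f\|^2\le18\langle\mathbf H_\theta f,f\rangle$ for every $f$. Therefore

$$\|\mathbf P_\theta f\|^2\le\|f\|^2-h\langle\mathbf H_\theta f,f\rangle,$$

so $\mathbf P_\theta$ is a contraction. For the given $f$ we have $\|\mathbf P_\theta f\|^2\ge1-2h\eta$, which proves the first inequality.

Write $(z-1)/h+w=\xi-i\omega$ with $\xi,\omega$ real. The vector $\mathbf Hf+\xi f+i(\kappa\mathbf U-\omega\mathbf I)f$ has norm $\eta$. The imaginary part of its inner product with $f$ gives the second inequality. The real part gives $|\xi|\le3\eta$, and the third inequality follows. $\square$

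To place a model on $\mathbb Z_N$ in $\{1,\dots,N\}$, we list the residues as $0,1,-1,2,-2,\dots$. This *folding* at most doubles distances. On $\mathbb Z_N^d$ we fold each coordinate.

**Proof of Theorem 2** Put $\rho=1-1/(2p)$. We construct a doubly stochastic matrix $\mathbf P$ on $\mathbb Z_N^d$ such that $\|\mathbf P\|_{[\alpha]}\le1$ after folding and

$$\max_x\sum_{t\ge0}\rho^{2t}\|e_x'\mathbf P^t\|^2\le K_0.\tag{13}$$

Then $\mathbf A_1=\rho\mathbf P$ satisfies (B1)–(B3). The constant vector is an eigenvector of $\Gamma_k$ with eigenvalue $\rho^k/(1-\rho^2)$, which is at least $p/2$ for $k\le p$. In each case below, $\|\mathbf P\|_{[\alpha]}\le1$ holds once $h=h(\alpha,d)>0$ is small enough.

*The cases $d=1$ and $d\ge3$.* For $d=1$, take the random walk that jumps by $s\in\mathbb Z\setminus\{0\}$, modulo $N$, with probability $h|s|^{-1-\alpha}$. For $d\ge3$, take the walk that makes each of the $2d$ unit steps with probability $h$. Otherwise the walk stays in place, which has probability at least $1/2$ for small $h$.

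The eigenvalues $\lambda(\theta)$, indexed by the Fourier frequencies in $(-\pi,\pi]^d$, lie in $[0,1]$. They satisfy $1-\lambda(\theta)\ge c|\theta|^\gamma$, where $\gamma=\alpha$ for $d=1$ and $\gamma=2$ for $d\ge3$. For $d=1$ this follows by retaining only the jumps with $|s|\le\pi/|\theta|$. Since $\gamma<d$, the left side of (13) is

$$\frac1p\sum_\theta\frac1{1-\rho^2\lambda(\theta)^2}\le2+\frac Cp\sum_{\theta\ne0}|\theta|^{-\gamma}\le K_0.$$

*The case $d=2$.* Let $\nu_j=2\pi2^j/N$ for $j\ge0$, and define

$$u(y)=\frac15\sum_{j:\,\nu_j\le\pi/2}\nu_j^{1/2}\cos(\nu_jy),\qquad y\in\mathbb Z_N.$$

The coefficients sum to at most one, so $|u|\le1$. Use (10) with $\mathbf H=2\mathbf I-\mathbf S-\mathbf S'$ and $\mathbf U=\operatorname{diag}(u)$. This is a doubly stochastic nearest neighbour walk. Its vertical steps have probability $h$, and its horizontal steps have probabilities $h(1\pm u(y)/2)$.

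We claim that in Lemma 5,

$$\eta\ge c|\theta|^{3/2}\qquad\text{for }\theta\ne0.\tag{14}$$

If $|\theta|>1$, this follows from $w\le2\eta$. We may therefore assume that $|\theta|\le1$ and $\eta\le|\kappa|$. As $\nu_0\le|\theta|\le|\theta|^{1/2}\le1$, one of the frequencies of $u$, say $\nu$, satisfies $|\theta|^{1/2}/2<\nu\le|\theta|^{1/2}$.

Put $g(y)=\cos(\nu y)$ and $\nabla f(y)=f(y+1)-f(y)$. By (12), $\|\nabla f\|^2\le2\eta$ and $|\omega|\le2|\kappa|$. The product rule gives

$$|\operatorname{Im}\langle\mathbf Hf,gf\rangle|=|\operatorname{Im}\langle\nabla f,f\nabla g\rangle|\le\nu\sqrt{2\eta}.$$

Pairing the last vector in (12) with $gf$ and taking imaginary parts, we obtain

$$\Big|\sum_y(\kappa u(y)-\omega)g(y)|f(y)|^2\Big|\le4\eta+\nu\sqrt{2\eta}.\tag{15}$$

The function $(\kappa u-\omega)g$ equals the constant $\kappa\nu^{1/2}/10$ plus a linear combination of functions $\cos(\nu'y)$. Each $\nu'$ is a Fourier frequency in $[\nu/2,\pi]$, and the absolute values of the coefficients sum to at most $3|\kappa|$. Summation by parts gives

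$$\Big|\sum_ye^{i\nu'y}|f(y)|^2\Big|\le\frac{2\|\nabla f\|}{|1-e^{i\nu'}|}\le\frac{C\sqrt\eta}\nu.$$

Inserting this into (15) yields

$$c|\theta|^{5/4}\le\frac{|\kappa|\nu^{1/2}}{10}\le4\eta+\nu\sqrt{2\eta}+\frac{C|\kappa|\sqrt\eta}\nu\le C|\theta|^{1/2}\sqrt\eta.$$

This proves (14). By Lemma 4, $\|\mathbf P_\theta^t\|_2\le2\exp(-ct|\theta|^{3/2})$.

Because $\mathbf P$ has nonnegative entries, the entries of $\mathbf P_\theta$ are bounded in modulus by those of $\mathbf P_0=\mathbf I-h\mathbf H$. The eigenvalues of this lazy walk on the cycle give

$$\|e_y'\mathbf P_\theta^t\|^2\le\|e_y'\mathbf P_0^t\|^2\le C(1+t)^{-1/2}+N^{-1}.$$

For $\theta=0$ we obtain $\sum_t\rho^{2t}\|e_y'\mathbf P_0^t\|^2\le CN$, since $p=N^2$. For $\theta\ne0$, apply the last display to the first $\lfloor t/2\rfloor$ steps and the operator norm bound to the rest. This gives

$$\sum_t\|e_y'\mathbf P_\theta^t\|^2\le C\big(|\theta|^{-3/4}+N^{-1}|\theta|^{-3/2}\big)\le C|\theta|^{-3/4}.$$

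Since $N^{-1}\sum_{\theta\ne0}|\theta|^{-3/4}\le C$, the bound (13) follows from (11). $\square$

For the lower bounds we use Theorems 2.2 and 2.5 of Tsybakov (2009) in the following form. Let $P_0,\dots,P_J$ be laws of the sample whose target matrices are at pairwise distance at least $s$. Suppose either that $J=1$ and $\mathrm{KL}(P_1,P_0)\le1$, or that $J\ge2$ and $\max_j\mathrm{KL}(P_j,P_0)\le(\log J)/10$. Then the minimax risk is at least $cs$.

We also use the function $g_k(a)=a^k/(1-a^2)$, which satisfies

$$g_k'(a)\ge2^{-k-2}(1-a)^{-2}\qquad\text{for }1/2\le a<1.\tag{16}$$

**Proof of Theorem 3(a)** *Upper bound.* If $\log p>n$, the zero estimator suffices by (3). Assume $\log p\le n$ and write $l=l_n$. By (3), the covariance matrix of the stacked sample $\mathbf Z=(\mathbf X_1',\dots,\mathbf X_n')'$ has operator norm at most $C$. The Hanson–Wright inequality (Rudelson and Vershynin 2013) therefore gives, for every matrix $\mathbf Q$ and $s>0$,

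$$P\big(|\mathbf Z'\mathbf Q\mathbf Z-E\mathbf Z'\mathbf Q\mathbf Z|>C(\|\mathbf Q\|_F\sqrt s+\|\mathbf Q\|_2s)\big)\le2e^{-s}.$$

For unit vectors $u,v$,

$$u'\mathbf B_l(\hat\Gamma_k)v=\frac1{n-k}\sum_{t=k+1}^n\mathbf X_t'\mathbf B_l(uv')\mathbf X_{t-k}.$$

Since $\|\mathbf B_l(uv')\|_F\le1$, this is a quadratic form with $\|\mathbf Q\|_F\le(n-k)^{-1/2}$ and $\|\mathbf Q\|_2\le(n-k)^{-1}$.

Split $\Lambda$ into consecutive intervals of length $l$, the last possibly shorter. The matrix $\mathbf B_l(\hat\Gamma_k-\Gamma_k)$ is block tridiagonal, so its norm is at most three times the largest block norm. Each block norm is at most twice a maximum over two $1/4$-nets of size at most $9^l$. A union bound over at most $3p\cdot81^l$ forms, followed by integration in $s$, gives

$$E\|\mathbf B_l(\hat\Gamma_k-\Gamma_k)\|_2\le C\sqrt{(l+\log p)/n}.$$

The bias is zero if $l=p$. Otherwise it is at most $Ml^{-\alpha}\le M\sqrt{l/n}$, by (3) and Lemma 2(ii).

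*Lower bound.* Take $\Sigma=\mathbf I$, $\mathbf A_1=\mathbf I/2+\delta uu'$ and $\mathbf A_i=0$ for $i>1$. Here $u$ has entries $\pm l^{-1/2}$ on an interval of length $l$ and vanishes elsewhere, and $0\le\delta\le l^{-\alpha}/4$. These models belong to $\mathcal P$, because $\|\mathbf A_1\|_{[\alpha]}\le1$ and $\Gamma_0\preceq\frac{16}7\mathbf I$. Moreover,

$$\Gamma_k=g_k(\tfrac12)\mathbf I+\{g_k(\tfrac12+\delta)-g_k(\tfrac12)\}uu'.$$

Such a model differs from the model with $\delta=0$ only in the scalar $AR(1)$ process $u'\mathbf X_t$. Its divergence from that model is therefore at most $Cn\delta^2$.

First let $l=1$ and let $u$ range over the $p$ coordinate vectors. The choice $\delta=c\min\{1,\sqrt{n^{-1}\log p}\}$ and (16) give a lower bound of order $\delta$. This proves (4) if $l_n<16$.

If $l_n\ge16$, take $l=l_n$ and fix the first $\lceil l/2\rceil$ signs of $u$ to be positive. For the other $m=\lfloor l/2\rfloor$ signs, the Varshamov–Gilbert bound provides at least $2^{m/8}$ choices at pairwise Hamming distance at least $m/8$. Distinct vectors then satisfy $0\le u'v\le0.9$, so $\|uu'-vv'\|_2\ge0.4$. The choice $\delta=c\sqrt{l_n/n}$ is admissible and gives a lower bound of that order. The two bounds together prove (4). $\square$

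**Proof of Theorem 3(b)** *Upper bound.* The zero estimator has error $\|\Gamma_k\|_2\le\operatorname{tr}\Gamma_0\le Kp$.

For $\hat\Gamma_k$, let $\mathbf Y_t=(\mathbf X_t',\dots,\mathbf X_{t-r+1}')'$. Denote its covariance matrix by $\mathbf G$ and the companion matrix by $\mathbf F$. Then $\operatorname{tr}\mathbf G\le rKp$. By (1), the innovations $\varepsilon_1,\dots,\varepsilon_r$ are obtained from $\mathbf Y_r-\mathbf F^r\mathbf Y_0$ by an invertible linear map of norm at most $1+rL$. Hence

$$\mathbf G-\mathbf F^r\mathbf G(\mathbf F^r)'\succeq(1+rL)^{-2}\mathbf I.$$

Since also $\mathbf F\mathbf G\mathbf F'\preceq\mathbf G$, the matrix $\mathbf W=\mathbf G^{-1/2}\mathbf F\mathbf G^{1/2}$ satisfies $\|\mathbf W\|_2\le1$ and $\|\mathbf W^r\|_2^2\le1-c/p$.

For $j\ge0$, $\Gamma_j$ is a corner of $\mathbf F^j\mathbf G=\mathbf G^{1/2}\mathbf W^j\mathbf G^{1/2}$. Therefore

$$\|\Gamma_j\|_*\le\|\mathbf W^j\|_2\operatorname{tr}\mathbf G\le Cpe^{-cj/p}.$$

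With $\Gamma_{-j}=\Gamma_j'$, the formula for Gaussian fourth moments gives

$$E\|\hat\Gamma_k-\Gamma_k\|_F^2\le\frac1{n-k}\sum_{j\in\mathbb Z}\big\{(\operatorname{tr}\Gamma_j)^2+|\operatorname{tr}(\Gamma_{j+k}\Gamma_{j-k})|\big\}\le\frac2{n-k}\sum_{j\in\mathbb Z}\|\Gamma_j\|_*^2\le\frac{Cp^3}n.$$

Only the weakened form of (B2) was used.

*Lower bound.* Let $\mathbf A$ be the coefficient matrix of Theorem 2. We compare it with $(1-\delta)\mathbf A$, where

$$\delta=c_0\min\{p^{-1},(np)^{-1/2}\},\qquad c_0=1/(4K),$$

and $\Sigma=\mathbf I$ in both models. Let $\Gamma$ and $\Gamma_\delta$ denote their stationary covariance matrices. By (2),

$$0\preceq\Gamma-\Gamma_\delta\preceq2\delta\sum_{j\ge1}j\mathbf A^j(\mathbf A^j)'=2\delta\sum_{j\ge1}\mathbf A^j\Gamma(\mathbf A^j)'.$$

In particular, both models belong to $\mathcal P$.

Put $\mathbf W=\Gamma^{-1/2}\mathbf A\Gamma^{1/2}$ and $\mathbf E=\mathbf I-\Gamma^{-1/2}\Gamma_\delta\Gamma^{-1/2}\succeq0$. The equation $\Gamma-\mathbf A\Gamma\mathbf A'=\mathbf I$ becomes $\mathbf I-\mathbf W\mathbf W'=\Gamma^{-1}$. Hölder's inequality for Schatten norms gives $\|\mathbf W^j\|_F^2\le\operatorname{tr}[(\mathbf W\mathbf W')^j]$. Thus

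$$\operatorname{tr}\mathbf E\le2\delta\sum_{j\ge1}\|\mathbf W^j\|_F^2\le2\delta\operatorname{tr}[(\mathbf I-\mathbf W\mathbf W')^{-1}]=2\delta\operatorname{tr}\Gamma\le\tfrac12.$$

The divergence between the laws of $\mathbf X_1$ is therefore

$$-\tfrac12\{\operatorname{tr}\mathbf E+\log\det(\mathbf I-\mathbf E)\}\le\tfrac12(\operatorname{tr}\mathbf E)^2\le\tfrac18.$$

Each transition adds $\frac12\delta^2\operatorname{tr}(\mathbf A\Gamma_\delta\mathbf A')\le\frac12\delta^2Kp$. The total divergence is at most $1/8+n\delta^2Kp/2\le1$.

On the constant vector, the two autocovariance matrices of lag $k$ have eigenvalues $g_k(\rho)$ and $g_k((1-\delta)\rho)$. Both arguments lie in $[1-1/p,1)$. By (16), the eigenvalues differ by at least $c\delta p^2$, which has order (5). $\square$

**Proof of Corollary 1** Let $\tilde\Gamma$ be the symmetric estimator of $\Gamma_0$ used in Theorem 3(a). Obtain $\tilde\Gamma_+$ by raising all its eigenvalues below one to one. Since $\Gamma_0\succeq\mathbf I$, this changes the estimator by at most $\|\tilde\Gamma-\Gamma_0\|_2$. Hence

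$$\|\tilde\Gamma_+^{-1}-\Gamma_0^{-1}\|_2\le\|\tilde\Gamma_+-\Gamma_0\|_2\le2\|\tilde\Gamma-\Gamma_0\|_2.$$

The models in the lower bound for Theorem 3(a) have $\Gamma_0^{-1}=\frac34\mathbf I-(\delta+\delta^2)uu'$, so the same testing argument applies. $\square$

**Proof of Proposition 1** Let $m\ge2$. Use (10) with a cycle of length $N=2^m$, with $h=(3m)^{-\alpha}/18$, and with

$$\mathbf H=\operatorname{diag}(2^{-1},\dots,2^{-m}),\qquad(\mathbf Uf)_j=\tfrac12(f_{j-1}+f_{j+1}),\quad f_0=f_{m+1}=0.$$

Fold the cycle and list the $m$ components at each of its sites consecutively. This gives a model on a line of $p=m2^m$ sites. The matrix $\mathbf P$ has bandwidth at most $3m$, diagonal entries in $[0,1]$, and off-diagonal absolute row and column sums at most $3h$. Hence $\|\mathbf P\|_{[\alpha]}\le2$. We take $\mathbf A_1=\mathbf P$ and $\Sigma=\mathbf I$.

We claim that in Lemma 5,

$$\eta\ge cm^{-3}(|\theta|+2^{-m}).\tag{17}$$

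By (12), $2\eta\ge2^{-m}+w$. It therefore suffices to show that $s=\eta/|\kappa|$ is at least $1/(256m^3)$ when $|\kappa|>2^{-m}$. We may assume $s\le m^{-3}$.

Choose $0\le J<m$ with $2^{-J-1}<|\kappa|\le2^{-J}$. From $\sum_j2^{-j}|f_j|^2\le2\eta$ we get

$$|f_j|\le2\sqrt s\quad(j\le J+1),\qquad\sum_{j>J}2^{-j}|f_j|\le(2^{-J}\cdot2\eta)^{1/2}\le2|\kappa|\sqrt s.$$

The number $\lambda=\omega/\kappa$ satisfies $|\lambda|\le\cos(\pi/(m+1))+s\le1$. Put $b_j=f_{j+1}-2\lambda f_j+f_{j-1}$ for $1\le j\le m$. The last inequality in (12) gives

$$\sum_{j>J}|b_j|\le4\sqrt s+8s\sqrt m\le12\sqrt s.$$

Solve this recurrence forward from $f_J$ and $f_{J+1}$. The coefficients in the solution are Chebyshev polynomials of the second kind, of degree less than $m$, evaluated at $\lambda$. They are bounded by $m$ in absolute value. Thus $|f_j|\le16m\sqrt s$ for all $j$, and $1=\|f\|^2\le256m^3s$. This proves (17).

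Lemma 4 now shows that the model is causal. Together with (11), it bounds every marginal variance by

$$\frac CN\sum_\theta\frac{m^3}{h(|\theta|+2^{-m})}\le C_1m^{\alpha+4}.$$

On the other hand, $\mathbf 1\otimes e_m$ is an eigenvector of both $\mathbf P$ and $\mathbf P'$, with eigenvalue $1-h2^{-m}$. Hence $\|\Gamma_0\|_2\ge2^m/(2h)\ge2^m$. Taking the largest $m$ with $C_1m^{\alpha+4}\le K$ completes the proof. $\square$
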